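# On the Convergence of a Discrete Approximation of the Bellman Equation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Capuzzo Dolcetta's theorem that the time discretization of the discounted Bellman equation converges to the viscosity solution. The setting is that of finitely many controls, bounded Lipschitz dynamics, bounded Hölder costs and any positive discount. One explicit inequality compares a discrete solution both with the solutions for smaller steps and with every viscosity solution. It leads to uniform convergence, at the known rate, and to existence and uniqueness for the limit equation. No compactness theorem and no result on viscosity solutions is used.

## 1. Introduction

We consider the Bellman equation

$$
\max_{1\le d\le m}\{\lambda u-g^d\cdot\nabla u-f^d\}=0\quad\text{in }\mathbb R^n. \tag{HJ}
$$

Here $\lambda>0$, the fields $g^d$ are bounded and Lipschitz, and the costs $f^d$ are bounded and Hölder continuous. The associated control problem is to minimize

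$$
J_x(\alpha)=\int_0^\infty f^{\alpha(s)}(\xi(s))\,e^{-\lambda s}\,ds,\qquad \xi'(s)=g^{\alpha(s)}(\xi(s)),\quad \xi(0)=x, \tag{CP}
$$

over measurable $\alpha:[0,\infty)\to\{1,\dots,m\}$.

Following Crandall–Lions [11], a *viscosity solution* of (HJ) is a bounded uniformly continuous $u$ such that, for every $\phi\in C^1(\mathbb R^n)$, the quantity $\max_d\{\lambda u-g^d\cdot\nabla\phi-f^d\}$ is

(i) nonpositive at the local maximum points of $u-\phi$;

(ii) nonnegative at the local minimum points of $u-\phi$.

Capuzzo Dolcetta [7, Theorem 2.2] proved that the bounded solutions of

$$
\max_{1\le d\le m}\{u^h(x)-(1-\lambda h)\,u^h(x+hg^d(x))-hf^d(x)\}=0 \tag{HJ$_h$}
$$

converge locally uniformly to the viscosity solution as $h\searrow0$. There are three standard analytic proofs.

- The proof in [7] combines uniform Hölder bounds, the Ascoli–Arzelà theorem and a passage to the limit. It then quotes the uniqueness theorem for (HJ).
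- The method of Barles–Souganidis [4] (see also [2, Chapter VI]) replaces compactness by half-relaxed limits. It needs instead the comparison theorem for semicontinuous sub- and supersolutions, as do its recent extensions [5, 12].
- Capuzzo Dolcetta–Ishii [8] start from the existence and Hölder continuity of $u$. They maximize a penalized function of two variables with a cut-off, estimate the distance between the two components of the maximum point, and optimize the penalty.

Our aim is a proof that needs none of these auxiliary theorems. We use a kernel of the form

$$
\Psi(x,y)=K\,(|x-y|^2+ch)^{\theta/2}.
$$

If $v$ solves (HJ), or the discrete equation with a step at most $h$, then

$$
\max_x\{v(x)-\Psi(x,\cdot)\}\qquad\text{and}\qquad\min_x\{v(x)+\Psi(x,\cdot)\}
$$

turn out to be an *exact* subsolution and an *exact* supersolution of (HJ$_h$). They therefore enclose $u^h$, so that $|v(x)-u^h(y)|\le\Psi(x,y)$. Setting $x=y$ gives convergence.

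The extrema are taken in one variable only, so they are attained without a cut-off. Their location never has to be estimated, and no modulus of continuity of $v$ enters. A passage to the limit in the equation is needed only to prove that a viscosity solution exists.

Section 2 contains the whole proof, for which the only theorem needed beyond calculus is the contraction principle. Section 3 is a supplement: it recovers from the same kernel the application of [7] to minimizing sequences for (CP).

The conclusions are known, and in particular the rate is due to [8]. The ingredients also have a history.

- Comparing $u(x)-v(y)$ with a supersolution of a doubled equation, such as a smoothed power of $|x-y|$, belongs to the uniqueness theory of Ishii [13] and Crandall–Ishii–Lions [9]. See [6] for recent work on adapting the penalty to the equation.
- Sup- and inf-convolutions are used as in Lasry–Lions [14].
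- Inserting a regularized solution into a monotone scheme is standard in error analysis; see Barles–Jakobsen [3], who follow Krylov.
- Comparing two step sizes to construct a solution is the strategy of Crandall–Liggett [10].
- Applying two generators to $|x-y|^2$ is familiar from the extremal shift method of Krasovskii and Subbotin; see Averboukh [1].

What is offered here is the way they are combined: one kernel absorbs all the errors, and one estimate replaces the separate regularity, compactness and comparison arguments.

## 2. The Discrete Equations

Let $\lambda,L,D>0$ and $0<\gamma\le1$. We assume from now on that, for all $x,y,d$,

$$
|g^d(x)-g^d(y)|\le L|x-y|,\qquad |g^d(x)|\le L, \tag{2.1}
$$

$$
|f^d(x)-f^d(y)|\le D|x-y|^\gamma,\qquad |f^d(x)|\le D. \tag{2.2}
$$

Norms are Euclidean. No relation between $\lambda$ and $L$ is required, so the componentwise Lipschitz condition of [7] is covered by enlarging $L$.

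Fix $\theta\in(0,\gamma]$ with $\theta L<\lambda$. By (2.2),

$$
|f^d(x)-f^d(y)|\le M|x-y|^\theta, \tag{2.3}
$$

where $M=D$ if $\theta=\gamma$, and $M=2D$ otherwise.

For $0<h<1/\lambda$ define the linear operators

$$
A_h^d v(x)=(1-\lambda h)\,\frac{v(x+hg^d(x))-v(x)}{h},\qquad A_0^dv=g^d\cdot\nabla v,
$$

and let $Tv(x)=\min_d\{(1-\lambda h)v(x+hg^d(x))+hf^d(x)\}$. Then

$$
v-Tv=h\max_d\{\lambda v-A_h^dv-f^d\}, \tag{2.4}
$$

and (HJ$_h$) reads $u^h=Tu^h$.

On bounded functions with the supremum norm, $T$ is a contraction of ratio $1-\lambda h$, and it preserves order and continuity. So (HJ$_h$) has exactly one bounded solution $u^h$, and $u^h$ is continuous. Iterating $T$ also shows, for bounded $w$, that

$$
w\le Tw\ \Rightarrow\ w\le u^h,\qquad\qquad w\ge Tw\ \Rightarrow\ w\ge u^h. \tag{2.5}
$$

Let $u^0$ denote an arbitrary viscosity solution of (HJ), if there is one. For $0\le k<1/\lambda$ and $\phi\in C^1(\mathbb R^n)$,

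$$
\max_d\{\lambda u^k-A_k^d\phi-f^d\}\quad
\begin{cases}\le0&\text{at a global maximum point of }u^k-\phi,\\ \ge0&\text{at a global minimum point of }u^k-\phi.\end{cases} \tag{2.6}
$$

For $k=0$ this is part of the definition. For $k>0$ it follows from (2.4), because $A_k^d(u^k-\phi)$ is nonpositive at a maximum and nonnegative at a minimum.

Call $h$ *small* if $0<h<1/\lambda$ and $\theta(L+\lambda h)<\lambda$. For such $h$ set

$$
q(x,y)=|x-y|^2+(1+\lambda)Lh,\qquad \Psi=\frac{M\,q^{\theta/2}}{\lambda-\theta(L+\lambda h)}.
$$

The diagonal value $\varepsilon_h=\Psi(x,x)$ does not depend on $x$, and $\varepsilon_h=O(h^{\theta/2})$ as $h\searrow0$.

**Theorem 2.1.** *Assume (2.1), (2.2). If $h$ is small and $0\le k\le h$, then*

$$
|u^k(x)-u^h(y)|\le\Psi(x,y)\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.7}
$$

**Proof.** On functions of $(x,y)$, write $X^d$ for $A_k^d$ acting in $x$, and $Y^d$ for $A_h^d$ acting in $y$. We first check that

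$$
X^d\Psi+Y^d\Psi+|f^d(x)-f^d(y)|\le\lambda\Psi. \tag{2.8}
$$

Put $z=x-y$, $a=g^d(x)$, $b=g^d(y)$. By (2.1) and $2L|z|\le|z|^2+L^2$,

$$
\begin{aligned}
X^dq+Y^dq&=(1-\lambda k)(2z\cdot a+k|a|^2)+(1-\lambda h)(-2z\cdot b+h|b|^2)\\
&\le 2L|z|^2+4\lambda hL|z|+2hL^2\ \le\ 2(L+\lambda h)\,q.
\end{aligned}
$$

The concave function $t^{\theta/2}$ lies below its tangents. Hence, using the chain rule for $X^d$ when $k=0$,

$$
X^d\Psi+Y^d\Psi\le\frac{\theta\Psi}{2q}\,(X^dq+Y^dq)\le\theta(L+\lambda h)\Psi=\lambda\Psi-Mq^{\theta/2}.
$$

Together with (2.3), this is (2.8).

Now let

$$
w(y)=\max_x\{u^k(x)-\Psi(x,y)\}.
$$

The maximum exists because $u^k$ is bounded and continuous and $\Psi(x,y)\to\infty$ as $|x|\to\infty$. Also $u^k-\varepsilon_h\le w\le\sup u^k$, so $w$ is bounded.

Fix $y$ and a maximizer $x$. The function $w+\Psi(x,\cdot)$ is everywhere at least $u^k(x)$, with equality at $y$. Thus $-A_h^dw(y)\le Y^d\Psi(x,y)$. For every $d$ it follows that

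$$
\begin{aligned}
(\lambda w-A_h^dw-f^d)(y)&\le\lambda u^k(x)-\lambda\Psi+Y^d\Psi-f^d(y)\\
&\le\lambda u^k(x)-X^d\Psi-f^d(x)\ \le\ 0,
\end{aligned}
$$

by (2.8) and then (2.6) with $\phi=\Psi(\cdot,y)$. So $w\le Tw$, and (2.5) gives $w\le u^h$. That is, $u^k(x)-u^h(y)\le\Psi(x,y)$ for all $x,y$.

For $W(y)=\min_x\{u^k(x)+\Psi(x,y)\}$ the signs are reversed. If $x$ is a minimizer, then $W-\Psi(x,\cdot)$ has a maximum at $y$, and

$$
\begin{aligned}
(\lambda W-A_h^dW-f^d)(y)&\ge\lambda u^k(x)+\lambda\Psi-Y^d\Psi-f^d(y)\\
&\ge\lambda u^k(x)+X^d\Psi-f^d(x).
\end{aligned}
$$

The maximum over $d$ of the last expression is nonnegative, by (2.6) with $\phi=-\Psi(\cdot,y)$. So $W\ge TW$ and $W\ge u^h$, which is the other half of (2.7). $\square$

**Theorem 2.2.** *Assume (2.1), (2.2). Then (HJ) has exactly one viscosity solution $u$, and $u^h\to u$ uniformly in $\mathbb R^n$ as $h\searrow0$. More precisely, for $0<\theta\le\gamma$ with $\theta L<\lambda$, and for small $h$,*

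$$
\sup|u^h-u|\le\varepsilon_h=O(h^{\theta/2}),\qquad |u(x)-u(y)|\le\frac{M}{\lambda-\theta L}\,|x-y|^\theta. \tag{2.9}
$$

**Proof.** Take $x=y$ in (2.7). The case $k=0$ shows that any viscosity solution is the uniform limit of $u^h$. In particular there is at most one.

The case $k>0$ shows that $u^h$ is uniformly Cauchy as $h\searrow0$. Let $u$ be its limit, which is bounded. Letting $k\searrow0$ in (2.7) gives the first inequality in (2.9), and then letting $h\searrow0$ gives the second.

It remains to see that $u$ is a viscosity solution, which is the usual consistency check, as in [7]. Suppose that $x_0$ maximizes $u-\phi$ on a closed ball $B$ centered at $x_0$. Put $\tilde\phi=\phi+|\cdot-x_0|^2$, and let $x_h$ maximize $u^h-\tilde\phi$ on $B$. Comparing the values at $x_h$ and $x_0$ gives

$$
|x_h-x_0|^2\le2\sup|u^h-u|\to0.
$$

So the points $x_h+hg^d(x_h)$ eventually lie in $B$. Then $A_h^du^h(x_h)\le A_h^d\tilde\phi(x_h)$, and by (2.4),

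$$
\max_d\{\lambda u^h-A_h^d\tilde\phi-f^d\}(x_h)\le0.
$$

The mean value theorem gives $A_h^d\tilde\phi(x_h)\to g^d(x_0)\cdot\nabla\phi(x_0)$, and (i) follows. For (ii), use minimum points and $\tilde\phi=\phi-|\cdot-x_0|^2$, which reverses the last displayed inequality. $\square$

**Remark 2.1.** The a priori bounds of [7, Theorem 2.1] were not used. They follow, as in [7], by invariance. Since $(1-\lambda h)(1+Lh)^\theta\le1-(\lambda-\theta L)h$, the map $T$ preserves the closed set of functions bounded by $D/\lambda$ whose $\theta$-Hölder constant is at most $M/(\lambda-\theta L)$.

**Remark 2.2.** With $\gamma=0$, condition (2.2) imposes no continuity, and the theorem cannot hold as it stands: for $m=1$ and $g^1=0$ one has $u^h=f^1/\lambda$.

Existence, uniqueness and uniform convergence do hold whenever the $f^d$ are bounded and uniformly continuous. Fix $\theta\in(0,1]$ with $\theta L<\lambda$. For each $\eta>0$ there is an $M>0$ with $|f^d(x)-f^d(y)|\le M|x-y|^\theta+\eta$. Then (2.8), and hence (2.7), holds with $\Psi+\eta/\lambda$ in place of $\Psi$. Since $\eta$ is arbitrary, $u^h$ converges uniformly to a bounded uniformly continuous function, which equals any viscosity solution. The consistency check is unchanged.

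## 3. Interpretation in Terms of Controls

We keep the assumptions and notation of Section 2. The kernel $\Psi$ also identifies $u$ with the value of (CP), a fact that [7] quotes from the literature.

**Proposition 3.1.** *If $h$ is small, then $u^h(x)\le J_x(\alpha)+\varepsilon_h$ for every $x$ and every measurable control $\alpha$.*

**Proof.** Let $w(x)=\max_y\{u^h(y)-\Psi(x,y)\}$. This function is bounded and satisfies $w\ge u^h-\varepsilon_h$. It is Lipschitz because $\nabla_x\Psi$ is bounded. If $y$ is a maximizer for $x$, then (2.8) with $k=0$, followed by (2.6) for $u^h$, gives

$$
\lambda w(x)+g^d(x)\cdot\nabla_x\Psi(x,y)-f^d(x)\le\lambda u^h(y)-Y^d\Psi(x,y)-f^d(y)\le0. \tag{3.1}
$$

Let $\xi$ be the trajectory of $\alpha$. At almost every $s>0$, both $\xi$ and $w\circ\xi$ are differentiable and $\xi'(s)=g^{\alpha(s)}(\xi(s))$. For such an $s$, choose a maximizer $y$ for $\xi(s)$. The function $t\mapsto w(\xi(t))+\Psi(\xi(t),y)$ has a minimum at $s$, so its derivative vanishes there. By (3.1),

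$$
\lambda w(\xi(s))-(w\circ\xi)'(s)\le f^{\alpha(s)}(\xi(s)).
$$

Multiplying by $e^{-\lambda s}$ and integrating gives $w(x)\le J_x(\alpha)$. $\square$

Define the feedback controls of [7] as follows. Start from $x_0=x$. Let $d_j$ be the least index attaining the minimum in $Tu^h(x_j)$, and put $x_{j+1}=x_j+hg^{d_j}(x_j)$. Set $\alpha_h=d_j$ on $[jh,(j+1)h)$.

**Theorem 3.1.** *Assume (2.1), (2.2). Then $u(x)=\inf_\alpha J_x(\alpha)$, and $J_x(\alpha_h)\to u(x)$ uniformly in $x$ as $h\searrow0$.*

**Proof.** Proposition 3.1 and Theorem 2.2 give $u(x)\le\inf_\alpha J_x(\alpha)$, so it suffices to prove the convergence.

Write $j(s)=\lfloor s/h\rfloor$. Iterating $u^h=Tu^h$ along $(x_j)$ gives

$$
u^h(x)=h\sum_{j\ge0}(1-\lambda h)^jf^{d_j}(x_j)=\int_0^\infty(1-\lambda h)^{j(s)}f^{\alpha_h(s)}(x_{j(s)})\,ds.
$$

Let $\xi$ be the trajectory of $\alpha_h$, and put $r(s)=|\xi(s)-x_{j(s)}|$. By (2.1), $r(s)\le Lh+L\int_0^sr(t)\,dt$, so Gronwall's inequality gives $r(s)\le Lhe^{Ls}$. Hence

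$$
|J_x(\alpha_h)-u^h(x)|\le\frac{M(Lh)^\theta}{\lambda-\theta L}+D\int_0^\infty\big|e^{-\lambda s}-(1-\lambda h)^{j(s)}\big|\,ds.
$$

The right side does not depend on $x$. It tends to zero by dominated convergence, since $(1-\lambda h)^{j(s)}\le e^{1-\lambda s}$. Theorem 2.2 completes the proof. $\square$
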